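# Exact State Requirements for Decision Thresholds Adaptive to an Agent's Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far coupling opinion dynamics to motion can make a task-switching threshold depend on physical constraints. The agent has $n$ internal states and one self-stabilizing position coordinate. Its whole commanded velocity is multiplied by an unknown constant mobility $\kappa$. If the agent holds its task at a stable equilibrium, one internal state can never give a slower agent a larger threshold. For rules with one such equilibrium per bias value, we find the exact number of states needed for every continuous threshold law on a compact mobility range. This number is two for decreasing laws and is unbounded in general. An arbitrarily small sustained oscillation removes the obstruction: an explicit two-state rule realizes every $C^1$ law on a compact range, with a global switching guarantee.

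## I. INTRODUCTION

In a threshold decision model, an agent abandons its task once the evidence against the task passes a critical level. When switching requires travel, this level should depend on how well the agent can move. Slow agents should persist, and fast agents should explore.

Amorim, Santos, Park, Franci, and Leonard [1] proposed to obtain this dependence implicitly, by coupling the scalar nonlinear opinion dynamics (NOD) of [2] to the agent's position. They identify the threshold with a saddle-node bifurcation and argue, with a numerical evaluation of its sensitivity, that it grows as a navigation gain falls. They interpret that gain as reflecting physical constraints, including slowdown caused by collision avoidance. We ask which relations between mobility and threshold *any* such coupling can produce, and how many internal states it needs.

Later work adds a recovery state to NOD and studies the resulting Hopf threshold as a function of a parameter set by the designer [3], [4]. Other work couples multi-option decision dynamics to motion [5], [6]. These works analyze particular models. We know of no earlier bound on the threshold laws achievable by all rules of a given dimension.

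Our tools have two precedents. Counting imaginary-axis crossings and their directions is Neimark's D-decomposition method [7]. Gryazina [8] bounds the number of resulting parameter regions and gives extremal examples. Here the structure of the position loop restricts the directions, and the crossings must be placed at prescribed values in the least possible dimension. Reading an unknown gain from a sustained oscillation is the idea behind self-oscillating adaptive systems [9], and is related to the self-tuning of bifurcations [10]. Our oscillator encodes the gain exactly and uses one controller state.

This paper makes four contributions, all for a mobility that scales the whole commanded velocity. First, we bound from below the number of states of any rule that holds its task at a stable equilibrium. In particular, one state cannot make the threshold fall as mobility rises. Second, we match the bound for every continuous law on a compact mobility range, among rules with one rest state per bias value. Third, we show that on an unbounded mobility range, one state with additive bias cannot realize a decreasing law even if the agent keeps moving. Fourth, we give a two-state extension of NOD that realizes every $C^1$ law on a compact range by means of a small oscillation.

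Section II defines the problem and Section III proves the results. Section IV draws consequences for task allocation, and Section V discusses limitations.

## II. COUPLED DECISION RULES AND THRESHOLD LAWS

### A. Nonlinear Opinion Dynamics

An opinion $z>0$ favors task 1 and $z<0$ favors task 2. With damping $d>0$, attention $u>d$, and bias $b$, scalar NOD is

$$\dot z=-dz+u\tanh z+b. \tag{1}$$

Throughout, $b=-\beta$, where the constant $\beta>0$ is the evidence against task 1. The stable positive equilibrium of (1) disappears in a saddle-node bifurcation when $\beta$ reaches

$$T(u)=\max_{z\ge0}\,(u\tanh z-dz). \tag{2}$$

The maximizer is $z_u=\operatorname{arccosh}\sqrt{u/d}$, and $T'(u)=\tanh z_u>0$. Thus $T$ is a diffeomorphism from $(d,\infty)$ onto $(0,\infty)$.

### B. Coupling to Physical Dynamics

A *rule with $n$ states* is a pair $(f,h)$ defining the closed loop

$$\dot z=f(z,x,b),\qquad \dot x=\kappa\,h(z,x,b),\qquad z\in\mathbb R^n,\ x\in\mathbb R. \tag{3}$$

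The *mobility* $\kappa>0$ is constant, and $f,h$ do not depend on it. We assume that $f,h$ are $C^1$ in $(z,x)$ and that $h_x<0$, so the position loop is self-stabilizing when $z$ is frozen. Waypoint tracking, $h=\bar x(z)-x$, is the basic example. The dependence on $b$ is unrestricted.

The first coordinate $z_1$ is the opinion. The agent is committed to task 1 in $\Omega=\{z_1>0\}$ and switches when it leaves $\Omega$.

For a fixed waypoint parameter $\rho$, the model of [1] is the one-state rule

$$\begin{aligned}f&=-dz+u\tanh z+b-K_z\eta(z)(z-x),\\ h&=(1-\eta(z))K_x(\rho\tanh kz-x)-\eta(z)(x-z),\end{aligned}\tag{4}$$

run at $\kappa=1$, where $\eta(z)=e^{-z^2/2\sigma^2}$.

The gain $K_x$ studied in [1, Prop. 3.5] differs from $\kappa$. It scales only one term of $h$, so changing it moves the equilibria. An unscaled term can reveal a gain outright: under $\dot x=K(1-x)-x$, the position settles at $K/(1+K)$. We model a constraint from which no part of the velocity command is exempt.

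### C. Threshold Laws

We call an equilibrium *stable* if its Jacobian is Hurwitz. For given $(\kappa,\beta)$:

- The agent *rests* if (3) has a stable equilibrium in $\Omega$.
- The agent *holds* if a set of initial states of positive measure have forward trajectories with compact closure in $\Omega$.

Resting is the notion behind the bifurcation diagrams of [1]. Holding also allows sustained motion.

A *threshold law* is a continuous function $\Theta:I\to(0,\infty)$ on an interval $I\subseteq(0,\infty)$. A rule *realizes* $\Theta$ if, for all $\kappa\in I$, the agent holds when $\beta<\Theta(\kappa)$ and does not hold when $\beta>\Theta(\kappa)$. It realizes $\Theta$ *at rest* if the same is true with "rests" in place of "holds."

The equilibria of (3) do not depend on $\kappa$. A *rest state* at level $\beta$ is an equilibrium in $\Omega$ that is stable for some $\kappa\in I$. A rule is *single-branch* if it has at most one rest state at each level.

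Let $N(\beta)$ be the number of sign changes of $\Theta-\beta$ along $I$, ignoring zeros. Let $m(\beta)$ count those from $+$ to $-$ as $\kappa$ increases. Define

$$\nu(\Theta)=\sup_{\beta>0}\ \max\{1,\ N(\beta),\ 2m(\beta)\}. \tag{5}$$

A nondecreasing law has $\nu=1$, and a nonconstant nonincreasing law has $\nu=2$.

## III. ANALYSIS OF ACHIEVABLE THRESHOLDS

Sections III-A and III-B show that $\nu(\Theta)$ is the exact number of states for single-branch rules at rest. Section III-C treats agents that keep moving.

### A. Lower Bounds for an Agent at Rest

Fix $\beta$ and an equilibrium, with Jacobian $J_\kappa$. Only the last row of $J_\kappa$ contains $\kappa$. Linearity of the determinant in that row gives the characteristic polynomial

$$\chi_\kappa(s)=s\,p(s)+\kappa\,q(s). \tag{6}$$

Here $p$ is the characteristic polynomial of $f_z$, and $q$ has degree $n$ and leading coefficient $-h_x>0$.

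**Lemma 3.1 (Stability Changes of One Equilibrium).** Suppose that $H=\{\kappa>0:\chi_\kappa\text{ is Hurwitz}\}$ is nonempty.

1. No $\chi_\kappa$ with $\kappa>0$ has a zero root, and at most $n$ values of $\kappa>0$ give a root on the imaginary axis.
2. If $\kappa_1^+<\kappa_1^-<\dots<\kappa_m^+<\kappa_m^-$, with $\kappa_j^+\in H$ and $\kappa_j^-\notin\overline H$, then $m\le\lfloor n/2\rfloor$.

*Proof.* Since $H$ is nonempty, $q(0)\ne0$, so $\chi_\kappa(0)\ne0$. Define the polynomial $R$ by

$$R(\omega^2)=\operatorname{Re}\big[p(i\omega)\,\overline{q(i\omega)}\big].$$

It has degree $n$ and positive leading coefficient. With $K(s)=-sp(s)/q(s)$, we have

$$\operatorname{Im}K(i\omega)=-\omega R(\omega^2)/|q(i\omega)|^2. \tag{7}$$

Suppose $\chi_\kappa(i\omega)=0$ with $\omega>0$. Then $q(i\omega)\neq0$, since otherwise $i\omega$ would be a root for every $\kappa$. Hence $\kappa=K(i\omega)$ and $R(\omega^2)=0$. Each positive root of $R$ gives at most one $\kappa$, which proves the first claim.

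By the first claim, we can move each $\kappa_j^-$ slightly so that it gives a root in the open right half-plane. This property, and stability at each $\kappa_j^+$, survive replacing $p$ by $p+\delta q$ for small $\delta$. The replacement adds $\delta$ to the rational function $R/|q|^2$ of $\omega^2$, which has finitely many critical values. We may therefore assume that every root of $R$ arising from an imaginary-axis crossing is simple. The degree and leading sign of $R$ are unchanged.

Differentiating (7) at such a crossing gives

$$\operatorname{Re}K'(i\omega)=-2\omega^2R'(\omega^2)/|q(i\omega)|^2\ne0.$$

The root of $\chi_\kappa$ is thus simple and moves with $ds/d\kappa=1/K'(s)$. It enters the right half-plane exactly when $R'(\omega^2)<0$.

Each interval $(\kappa_j^+,\kappa_j^-)$ contains such an entry, so $R$ changes sign from $+$ to $-$ at least $m$ times. Since $R$ is eventually positive, each of these changes is followed by one from $-$ to $+$. Hence $2m\le n$. ∎

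**Theorem 3.2 (Lower Bound on the Number of States).** Suppose that a rule with $n$ states realizes $\Theta$ at rest.

1. If $n=1$, then $\Theta$ is nondecreasing, whatever the number of rest states.
2. If there are at most $J$ rest states at level $\beta$, then $N(\beta)\le Jn$ and $m(\beta)\le J\lfloor n/2\rfloor$.

In particular, a single-branch rule has $n\ge\nu(\Theta)$.

*Proof.* For $n=1$, the Jacobian has determinant $\kappa(f_zh_x-f_xh_z)$ and trace $f_z+\kappa h_x$. A stable equilibrium therefore stays stable as $\kappa$ increases. This excludes $\Theta(\kappa')>\beta>\Theta(\kappa'')$ with $\kappa'<\kappa''$.

For the second claim, take interior points $t_0<\dots<t_N$ of $I$ at which $\Theta-\beta$ is nonzero and alternates in sign. Assign to each consecutive pair a rest state that is stable at the point where the sign is $+$. That state is not stable anywhere near the other point. It therefore has an imaginary eigenvalue at some $\kappa$ strictly between them.

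By Lemma 3.1, one rest state can be assigned at most $n$ pairs, of which at most $\lfloor n/2\rfloor$ have sign order $(+,-)$. Summing over the rest states gives both bounds. ∎

Lemma 3.1 also shows that a change of mobility can never bring a rest state to a saddle-node. Stability can be lost only through complex eigenvalues.

### B. A Matching Construction

We couple the position weakly to a bank of undamped oscillators. Each oscillator uses two states and tests one quadratic inequality in $\kappa$.

**Lemma 3.3 (Prescribed Stability Changes).** Let $I\subset(0,\infty)$ be a compact interval. Let $g_1,\dots,g_M$ be real quadratics, each with two distinct positive zeros.

1. There are monic real $p,q$ of degree $2M$ such that, for all $\kappa\in I$, the roots of (6) are simple and consist of one negative root and $M$ nonreal pairs $\lambda_j,\bar\lambda_j$, with $\operatorname{sign}\operatorname{Re}\lambda_j=\operatorname{sign}g_j(\kappa)$.
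2. Given $c>0$, the same holds in degree $2M+1$, with the negative root replaced by a nonreal pair $\lambda_0,\bar\lambda_0$ satisfying $\operatorname{sign}\operatorname{Re}\lambda_0=\operatorname{sign}(c-\kappa)$.

*Proof.* Enlarge $I$ within $(0,\infty)$ so that its interior contains $c$ and all the zeros. In case 1, let $p^0=q^0=1$. In case 2, let $p^0=s-c$ and $q^0=s+\gamma$. The polynomial $\chi^0_\kappa=sp^0+\kappa q^0$ is then, respectively,

$$s+\kappa\qquad\text{or}\qquad s^2+(\kappa-c)s+\gamma\kappa .$$

Take $\gamma$ so large that the second has nonreal roots throughout $I$. Their real part is $(c-\kappa)/2$.

Choose distinct $\omega_1,\dots,\omega_M>0$, with $\omega_j^2\ne\gamma c$ in case 2. Write $\chi^0_\kappa(i\omega_j)=\ell_j(\kappa)=\ell_{j0}+\kappa\ell_{j1}$. The quantity $\operatorname{Im}(\ell_{j0}\bar\ell_{j1})$ equals $\omega_j$ in case 1 and $\omega_j^3-\gamma c\,\omega_j$ in case 2. Thus $\ell_{j0},\ell_{j1}$ are linearly independent over $\mathbb R$, and $\ell_j(\kappa)\ne0$.

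Let $\Pi(s)=\prod_j(s^2+\omega_j^2)$ and set

$$p=p^0\Pi+\varepsilon P,\qquad q=q^0\Pi+\varepsilon Q,$$

where $P,Q$ are real polynomials of degree less than $2M$. At $\varepsilon=0$, all roots of $\chi_\kappa=\chi^0_\kappa\Pi$ are simple. For small $\varepsilon$, uniformly on $I$, they remain simple and depend analytically on all parameters. The root $\lambda_j$ near $i\omega_j$ satisfies

$$\partial_\varepsilon\lambda_j\big|_{\varepsilon=0}=-\frac{i\omega_jP(i\omega_j)+\kappa Q(i\omega_j)}{\Pi'(i\omega_j)\,\ell_j(\kappa)}=:\frac{A_j+\kappa B_j}{\ell_j(\kappa)} .$$

By interpolation at the $2M$ points $\pm i\omega_j$, the complex numbers $A_j,B_j$ can be chosen freely. The real part of this derivative, multiplied by $|\ell_j(\kappa)|^2$, is

$$\operatorname{Re}(A_j\bar\ell_{j0})+\kappa\operatorname{Re}(A_j\bar\ell_{j1}+B_j\bar\ell_{j0})+\kappa^2\operatorname{Re}(B_j\bar\ell_{j1}).$$

This can be any real quadratic $\tilde g_j$: choose $B_j$ to set the leading coefficient, and then $A_j$ to set the other two. Fix such a choice of $P,Q$, linear in $(\tilde g_1,\dots,\tilde g_M)$. Then $\operatorname{Re}\lambda_j=\varepsilon r_j$, where $r_j$ is analytic and equals $\tilde g_j/|\ell_j|^2$ at $\varepsilon=0$.

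It remains to place the zeros exactly. Give $\tilde g_j$ the leading coefficient of $g_j$, and treat its two zeros as unknowns. In case 2, also replace $c$ in $p^0$ by an unknown $\tilde c$, keeping the above choice of $P,Q$. Require $r_j$ to vanish at both zeros of $g_j$. In case 2, also require $\operatorname{Re}\lambda_0=0$ at $\kappa=c$.

At $\varepsilon=0$, these equations are solved by $\tilde g_j=g_j$ and $\tilde c=c$. Their Jacobian in the unknowns is triangular with nonzero diagonal, because the zeros of $g_j$ are simple and the last equation is $(\tilde c-c)/2=0$. The implicit function theorem gives a solution for small $\varepsilon>0$.

Along this solution, $r_j\to g_j/|\ell_j|^2$ in $C^1(I)$ as $\varepsilon\to0$, and $r_j$ vanishes at the two simple zeros of the limit. For small $\varepsilon$ it therefore has the sign of $g_j$ throughout $I$. The same argument applies to $\operatorname{Re}\lambda_0$. In case 1, the root near $-\kappa$ stays negative. ∎

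**Theorem 3.4 (Exact Number of States at Rest).** Let $\Theta$ be a threshold law on a compact interval $I$. The least number of states of a single-branch rule that realizes $\Theta$ at rest is $\nu(\Theta)$. No such rule exists if $\nu(\Theta)=\infty$.

When $\nu(\Theta)$ is finite, there is an optimal rule with $h=z_1-x$ and with $f$ affine in $(z,x)$ for each $\beta$. Under this rule, almost every trajectory starting in $\Omega$ leaves $\Omega$ whenever $\beta>\Theta(\kappa)$.

*Proof.* Theorem 3.2 gives the lower bound. For the construction, write $I=[\kappa_{\min},\kappa_{\max}]$, fix $\beta$, and let $N=N(\beta)$. Choose zeros $\kappa_1<\dots<\kappa_N$ of $\Theta-\beta$ that separate its sign blocks. For each negative block between $\kappa_i$ and $\kappa_{i+1}$, use the quadratic $-(\kappa-\kappa_i)(\kappa-\kappa_{i+1})$ in Lemma 3.3. When $N\ge1$, treat the end blocks as follows.

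| First and last sign | Additional input to Lemma 3.3 | Degree |
|---|---|---|
| $+,+$ | none | $N$ |
| $+,-$ | $-(\kappa-\kappa_N)(\kappa-2\kappa_{\max})$ | $N+1=2m(\beta)$ |
| $-,+$ | case 2 with $c=\kappa_1$ | $N$ |
| $-,-$ | $(\kappa-\kappa_1)(\kappa-\kappa_N)$ | $N$ |

When $N=0$, use case 2 with $M=0$, taking $c=\kappa_{\min}/2$ if $\Theta\ge\beta$ on $I$ and $c=2\kappa_{\max}$ otherwise.

In every case $p,q$ have degree $n'\le\nu(\Theta)$. The polynomial (6) is Hurwitz where $\Theta>\beta$, and has a root in the open right half-plane where $\Theta<\beta$. All right half-plane roots are nonreal.

Let $(F,G,e_1^{\mathsf T})$ be the observer canonical realization of $(p-q)/p$ of order $n'$. Thus $F$ has characteristic polynomial $p$, and $(F,e_1^{\mathsf T})$ is observable. With $\zeta=z-e_1$ and $\xi=x-1$, use the rule

$$\dot\zeta=F\zeta+G\xi,\qquad \dot\xi=\kappa(\zeta_1-\xi). \tag{8}$$

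Its characteristic polynomial is $(s+\kappa)p-\kappa(p-q)=sp+\kappa q$. Its only equilibrium is $(z,x)=(e_1,1)\in\Omega$, which has the required stability.

Suppose $\beta>\Theta(\kappa)$, and let $\lambda$ be an eigenvalue with largest real part $\mu>0$. Its eigenvector has $\zeta_1\neq0$. Otherwise $(\lambda+\kappa)\xi=0$, so $\xi=0$ and $F\zeta=\lambda\zeta$, contradicting observability.

Hence, for initial states outside a proper subspace, $e^{-\mu t}\zeta_1(t)$ is a nonzero finite sum of sinusoids with nonzero frequencies, plus a term tending to zero. Such a sum is almost periodic with mean zero, so its lower limit is negative. Therefore $\zeta_1$ reaches $-1$, and the trajectory leaves $\Omega$.

Finally, add decoupled states $\dot z_i=-z_i$ so that the dimension is $\nu(\Theta)$ at every level. ∎

### C. Agents That Keep Moving

Sustained motion does not remove the one-state obstruction when mobility is unbounded.

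**Proposition 3.5 (One State Without the Resting Assumption).** Let $n=1$, with additive bias $f=f_0(z,x)+b$ and with $h$ independent of $b$. If the rule realizes $\Theta$ on $(0,\infty)$, then $\lim_{\kappa\to\infty}\Theta(\kappa)=\sup\Theta$.

*Proof.* Since $h_x<0$, the set $\{h=0\}$ is a $C^1$ graph $x=X(z)$ over an open set. An equilibrium has singular Jacobian exactly when $z$ is a critical point of $f_0(z,X(z))$. By Sard's theorem, all equilibria are nondegenerate for almost every $\beta$. Fix $\kappa_0$ and such a $\beta<\Theta(\kappa_0)$.

We claim that some equilibrium in $\Omega$ has positive determinant. Otherwise all are saddles, there are at most countably many, and their stable manifolds form a null set. Since the agent holds at $\kappa_0$, some trajectory with compact closure in $\Omega$ converges to no equilibrium. Its limit set is connected and so contains a regular point.

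Take a small flow box around that point. Follow the trajectory from an exit of the box to its next entry, and close this arc inside the box by a graph over the flow direction. This gives a simple closed $C^1$ curve in $\Omega$ on which the vector field is nonzero and never opposite to the tangent. The curve has index $+1$ [11]. It encloses only saddles, each of index $-1$, which is a contradiction.

An equilibrium with positive determinant is stable for all large $\kappa$, since its trace is $f_z+\kappa h_x$. Thus $\Theta(\kappa)\ge\beta$ for all large $\kappa$. Letting $\beta\uparrow\Theta(\kappa_0)$ gives $\liminf_{\kappa\to\infty}\Theta(\kappa)\ge\Theta(\kappa_0)$ for every $\kappa_0$. ∎

We now add one state. Let $\Theta$ be positive and $C^1$ on $[0,\bar\kappa]$, and set $\Theta(\kappa)=\Theta(\bar\kappa)$ for $\kappa>\bar\kappa$. Every $C^1$ law on a compact interval extends to one of this form.

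Let $U=T^{-1}\circ\Theta$, and choose $z_0>0$ with

$$z_0\max U<\min\Theta. \tag{9}$$

Let the waypoint $\bar x(z)$ be smooth, odd, and equal to $\rho>0$ for $z\ge z_0$. For any $a>0$, consider the rule with states $(z,w)$ given by

$$\begin{aligned}\dot z&=-dz+U(\hat\kappa)\tanh z+b,\\ \dot w&=\hat\kappa\,(v-\xi),\\ \dot x&=\kappa\,(\bar x(z)+w-x),\end{aligned}\tag{10}$$

where

$$\xi=x-\bar x(z),\qquad v=w-\xi,\qquad \hat\kappa=\frac{\bar\kappa a^2}{a^2+\xi^2+v^2}.$$

The state $w$ displaces the waypoint, and the size of the resulting oscillation sets the attention. The vector field is $C^1$ with linear growth, so solutions exist for all time. While $|z|\ge z_0$, the waypoint is constant and

$$\dot\xi=\kappa v,\qquad \dot v=(\hat\kappa-\kappa)v-\hat\kappa\xi. \tag{11}$$

**Lemma 3.6 (The Amplitude Encodes the Mobility).** Along every nonzero solution of (11), $\hat\kappa\to\kappa_*:=\min\{\kappa,\bar\kappa\}$. Every solution satisfies $\limsup|\xi|\le a\sqrt{\bar\kappa/\kappa}$. Each neighborhood of $\{\hat\kappa=\kappa_*\}$ contains a compact forward invariant neighborhood of this set.

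*Proof.* Let $E=\xi^2+v^2$, $C=a^2\bar\kappa/\kappa$, and $E_\kappa=C-a^2$. Direct computation gives

$$\dot E=2(\hat\kappa-\kappa)(v^2-\xi v),\qquad \hat\kappa-\kappa=-\frac{\hat\kappa}{C}(E-E_\kappa).$$

Therefore $V=(E-E_\kappa)e^{v^2/C}$ satisfies

$$\dot V=\frac{2V}{C}\Big[-\hat\kappa(v^2-\xi v)+(\hat\kappa-\kappa)v^2-\hat\kappa\xi v\Big]=-\frac{2\kappa}{C}\,v^2\,V .$$

So $V^2$ is radially unbounded and nonincreasing. A solution with $V\ne0$ and $V$ constant has $v\equiv0$, and then $\xi\equiv0$. By LaSalle's principle, every solution converges to the origin or to the set $\{E=E_\kappa\}$.

If $\kappa\ge\bar\kappa$, then $E_\kappa\le0$, so the limit is the origin, where $\hat\kappa=\bar\kappa$. If $\kappa<\bar\kappa$, the Jacobian at the origin has trace $\bar\kappa-\kappa>0$ and determinant $\kappa\bar\kappa>0$. The origin is then a source, and nonzero solutions converge to the circle $E=E_\kappa$, where $\hat\kappa=\kappa$.

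The amplitude bound follows from $E_\kappa<C$. Finally, $V^2$ attains its minimum exactly on $\{\hat\kappa=\kappa_*\}$, so its sublevel sets give the invariant neighborhoods. ∎

**Theorem 3.7 (Two States Suffice With Motion).** For $\Theta$ as above and every $a>0$, rule (10) realizes $\Theta$ on $(0,\infty)$. More precisely, for every $\kappa>0$:

1. If $\beta<\Theta(\kappa)$, there is a forward invariant subset of $\{z>z_0\}$ with nonempty interior. Its trajectories are bounded and satisfy $\limsup|x-\rho|\le a\sqrt{\bar\kappa/\kappa}$.
2. If $\beta>\Theta(\kappa)$, every trajectory not starting on the curve $\xi=v=0$ enters $\{z<-z_0\}$, stays there, and satisfies $\limsup|x+\rho|\le a\sqrt{\bar\kappa/\kappa}$.

If $\Theta(\bar\kappa)<\max\Theta$, no one-state rule of the form in Proposition 3.5 realizes $\Theta$ on $(0,\infty)$.

*Proof.* Let $u=U(\kappa_*)$, so that $T(u)=\Theta(\kappa)$. Since $T(u)\le uz_u$, condition (9) gives $z_u>z_0$.

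Suppose $\beta<\Theta(\kappa)$. At $z=z_u$ and $\hat\kappa=\kappa_*$, we have $\dot z=\Theta(\kappa)-\beta>0$. Lemma 3.6 gives a compact forward invariant set $W$ for (11), with nonempty interior, such that $\dot z>0$ whenever $z=z_u$ and $(\xi,v)\in W$. Then $\{z\ge z_u,\ (\xi,v)\in W\}$ is forward invariant. The opinion is bounded above because $\dot z\le-dz+\max U$. The bound on $x$ follows from Lemma 3.6.

Suppose $\beta>\Theta(\kappa)$ and $(\xi,v)\ne0$ initially. If $z\ge z_0$ for all time, then (2) and Lemma 3.6 give

$$\dot z\le\Theta(\hat\kappa)-\beta\ \longrightarrow\ \Theta(\kappa)-\beta<0,$$

which is impossible. Hence $z<z_0$ at some time. On $|z|\le z_0$, condition (9) gives $\dot z\le z_0\max U-\min\Theta<0$. The opinion therefore passes below $-z_0$ and cannot return. From then on $\bar x(z)=-\rho$, and Lemma 3.6 applies again.

The last statement follows from Proposition 3.5. ∎

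Rule (10) is symmetric under $(z,w,x,b)\mapsto-(z,w,x,b)$, so the same law governs departure from task 2. For $\kappa<\bar\kappa$, the opinion on the limiting oscillation obeys exactly (1) with $u=U(\kappa)$. The rule thus keeps the saddle-node mechanism of NOD and tunes its location to the mobility.

## IV. APPLICATIONS TO TASK ALLOCATION

*a) Slowdown and Speed Limits:* Suppose congestion scales the whole velocity of a robot running (4). By the proof of Theorem 3.2, the set of biases at which it can rest cannot grow, for any parameter values. Under this model of congestion, the late departure of slowed robots cannot come from a wider bistable region. A hard cap on speed changes neither the equilibria nor their Jacobians, so it has no effect on a resting threshold in any dimension.

*b) Explore-Exploit Behavior:* A threshold proportional to travel time, $\Theta(\kappa)=1/\kappa$, needs exactly two states at rest. In the coordinates of (8), an optimal rule is

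$$\dot\zeta_1=-\zeta_1+\zeta_2+\xi,\qquad \dot\zeta_2=-\zeta_1+b\,\xi,\qquad \dot\xi=\kappa(\zeta_1-\xi).$$

Its characteristic polynomial is $s^3+(1+\kappa)s^2+s+\kappa(1+\beta)$. For every $\kappa>0$, this is Hurwitz exactly when $\beta<1/\kappa$.

*c) Heterogeneous Teams:* Suppose $L\ge2$ robot types with distinct mobilities share one rule, and each type is assigned a threshold. The piecewise linear interpolant has $N\le L-1$ and $m\le\lfloor L/2\rfloor$ at every level. If the assigned thresholds alternate high, low, high, and so on, every continuous interpolant has $m\ge\lfloor L/2\rfloor$ at some level. Realizing an interpolating law at rest with a single-branch rule therefore takes exactly $2\lfloor L/2\rfloor$ states in the worst case. Rule (10) uses two states for every $L$.

## V. DISCUSSION AND FINAL REMARKS

We have determined the exact cost of a mobility-dependent threshold for a single-branch rule at rest, and shown that an arbitrarily small oscillation brings it down to at most two states for $C^1$ laws.

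The results concern constant bias and mobility, one coupled position coordinate, and no externally changing waypoints or noise. The optimal resting rule is built separately at each bias, and we do not claim that it is continuous in the bias. It also has no uniform switching time, since its equilibrium persists beyond the threshold. Rule (10) has additive bias and no equilibrium of the opinion beyond the threshold on its limiting oscillation, but a small $a$ requires precise position measurements.

Two questions remain open here: how small $a$ can be under measurement noise, and which laws a moving one-state rule can realize on a bounded mobility range.

## REFERENCES

[1] G. Amorim, M. Santos, S. Park, A. Franci, and N. E. Leonard, "Threshold decision-making dynamics adaptive to physical constraints and changing environment," arXiv:2312.06395, 2023.

[2] A. Bizyaeva, A. Franci, and N. E. Leonard, "Nonlinear opinion dynamics with tunable sensitivity," *IEEE Trans. Autom. Control*, vol. 68, no. 3, pp. 1415–1430, 2023.

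[3] C. Cathcart, I. X. Belaustegui, A. Franci, and N. E. Leonard, "Spiking nonlinear opinion dynamics (S-NOD) for agile decision-making," *IEEE Control Syst. Lett.*, vol. 8, pp. 3267–3272, 2024.

[4] I. X. Belaustegui, A. Franci, and N. E. Leonard, "Tunable thresholds and frequency encoding in a spiking NOD controller," arXiv:2504.01878, 2025.

[5] C. Wang, E. Sebastián, A. Prorok, and A. Bizyaeva, "From vision to decision: Neuromorphic control for autonomous navigation and tracking," arXiv:2602.05683, 2026.

[6] V. Thota, T. Paine, and A. Bizyaeva, "Tunable spatial task allocation with application to maritime swarms," arXiv:2610.39018, 2026.

[7] E. N. Gryazina, B. T. Polyak, and A. A. Tremba, "D-decomposition technique state-of-the-art," *Avtomat. i Telemekh.*, no. 12, pp. 3–40, 2008.

[8] E. N. Gryazina, "The D-decomposition theory," *Autom. Remote Control*, vol. 65, no. 12, pp. 1872–1884, 2004.

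[9] K. J. Åström and B. Wittenmark, *Adaptive Control*, 2nd ed. Addison-Wesley, 1995.

[10] L. Moreau, E. Sontag, and M. Arcak, "Automated tuning of bifurcations via feedback," arXiv:math/0208167, 2002.

[11] L. Perko, *Differential Equations and Dynamical Systems*, 3rd ed. Springer, 2001.
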